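\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\val}{\mathit{val}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\CK}{\mathsf{C}}
\newcommand{\iso}{\simeq}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{A Short Proof of Finite Abstraction for\\ Bounded, Uniform Artifact Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Artifact-centric multi-agent systems describe agents whose local states are
databases over a possibly infinite domain. Belardinelli, Lomuscio and Patrizi
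proved that if such a system is uniform and bounded, and its initial state
contains only constants, then each first-order temporal-epistemic (FO-CTLK)
specification can be checked on an abstraction over a finite domain of explicit
size. In this paper we give a short, self-contained proof of their theorem,
with the same bound on the domain.

We begin with one lemma, on copying a sequence of states into a small domain.
Used backwards it shows which states are reachable in the abstraction, and used
forwards it handles all the temporal and epistemic operators together. We then
obtain the theorem directly from the definitions of uniformity and abstraction.
Finally we apply the same argument to bounded artifact-centric programs.
\end{abstract}

\section{Introduction}

Temporal-epistemic logic expresses what the agents of a system know and how
their knowledge changes \citep{FHMV95}. When the agents exchange data, such as
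orders and invoices, a specification must also quantify over values and follow
them through time. \emph{Artifact-centric multi-agent systems} (AC-MAS) and the
logic FO-CTLK were designed for this purpose \citep{BLP13,BLP14}. An AC-MAS
generally has infinitely many states, and its model checking problem is
undecidable.

The main abstraction theorem of \citet[Theorem~4.13]{BLP13} identifies systems
for which finitely many values are enough.\footnote{Numbered references to that
paper are to its arXiv version of January 2013.} Suppose that an AC-MAS over an
infinite domain is \emph{uniform}, so that its transitions are invariant under
renamings that fix a finite set $C$ of constants. Suppose also that its initial
state contains only constants, that each reachable state contains at most $b$
values, and that a joint action has at most $N_{Ag}$ parameters. Then a formula
$\varphi$ has the same truth value in the system and in its abstraction over
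any domain that includes $C$ and has at least
\[
  2b+|C|+\max\{|\vars(\varphi)|,\,N_{Ag}\}
\]
elements.

The purpose of this paper is to prove that theorem by a direct count. We never
need to rename more than two states at once, together with either an assignment
or an action. These two cases give the two terms of the maximum.

\subsection{Related Work}

The proof of \citet{BLP13} rests on a bisimulation between states and on eight
auxiliary results (Propositions~2.14 and~4.5, Lemmas~4.6, 4.7, 4.11 and~4.12,
and Theorems~4.8 and~4.9). A bisimulation answers a transition with \emph{some}
transition of the other system. The answer may clash with the values of the free
variables, and it must then be exchanged for another one. To justify the
exchange one shows that the abstraction is uniform and that isomorphic states of
a uniform system are bisimilar, and one appeals to the transitivity of
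bisimilarity.

We use instead that \emph{every} copy of a transition is a transition, provided
its source is reachable. This is immediate from the definitions, and it lets us
choose a suitable copy at the outset. The bisimulation between states, the
exchange, and the results that support it all disappear. We also keep the set of
variables fixed throughout the induction on formulas, so that no bound variable
is renamed and no cardinality hypothesis has to be checked again. The
ingredients that remain are due to Belardinelli et al.: comparing assignments
through an isomorphism, copying a run step by step (their Lemmas~4.6 and~4.7),
and copying it backwards to prove reachability (within their Lemma~4.12). Our
contribution is to state these as one lemma, which mentions no system, and to
show that this lemma suffices.

The closest later result is that of \citet[Theorem~17]{CDMP18}, who obtain
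finite abstractions of generic, state-bounded transition systems for the
first-order $\mu$-calculus. Their abstraction is also built for a fixed finite
set of variables, and their argument again passes through a bisimulation between
states, the persistence-preserving one. \citet{DLP16} take a similar route for a
logic with restricted quantification. These abstraction results concern a single
transition relation. To deduce the present theorem from them, one would still
have to relate the reachable states and the epistemic relations of the
prescribed abstraction to those of the concrete system.

Several older ideas lie behind all these proofs. Reductions to small data
domains are familiar from symmetry and data independence \citep{ID96,LN00}.
Comparing tuples up to renaming underlies model checking in sets with atoms
\citep{KL19}. Reusing values that are no longer needed is the standard strategy
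in pebble games \citep{Imm82}, and the preservation of CTL along corresponding
paths goes back to \citet{BCG88}. We use no result from any of these papers.

\subsection{Scheme of the Paper}

Section~\ref{sec:acmas} recalls the systems and the logic.
Section~\ref{sec:abs} contains the proof of the abstraction theorem, which is
Theorem~\ref{th:main} below. Section~\ref{sec:prog} treats artifact-centric
programs, and Section~\ref{sec:concl} concludes.

\section{Artifact-Centric Multi-Agent Systems}\label{sec:acmas}

In this section we recall the setting of \citet{BLP13} and fix a notation for
isomorphisms.

\subsection{Databases and Agents}

Fix a finite set $C$ of constants and agents $0,\dots,n$, where agent $0$ is the
environment. Agent $i$ has a finite relational schema $\cD_i$ and a finite set
of action types, each with a fixed number of parameters. An
\emph{interpretation domain} is any set $U\supseteq C$.

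A \emph{state over $U$} is a tuple $s=\tup{l_0,\dots,l_n}$, where the
\emph{local state} $l_i$ interprets each symbol of $\cD_i$ as a finite relation
on $U$. Its \emph{active domain} $\adom(s)$ is the set of values occurring in
these relations. We write $D_s(P)$ for the union of the relations $l_i(P)$ with
$P\in\cD_i$. An \emph{action over $U$} is a tuple
$a=\tup{\alpha_0(\vec u_0),\dots,\alpha_n(\vec u_n)}$, where $\alpha_i$ is an
action type of agent $i$ and the parameters $\vec u_i$ lie in $U$. Let $N_{Ag}$
be the largest total number of parameters of an action.

\begin{definition}[AC-MAS]
An \emph{AC-MAS} is a tuple $\cP=\tup{\cS,U,s_0,\tau}$, where $\cS$ is a set of
states over $U$, $s_0\in\cS$, and $\tau(s,a)\subseteq\cS$ for each $s\in\cS$ and
each action $a$ over $U$. We write $s\to t$ if $t\in\tau(s,a)$ for some $a$. The
relation $\to$ is serial, and $\cS$ is the set of states reachable from $s_0$.
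The system is \emph{$b$-bounded} if $|\adom(s)|\le b$ for all $s\in\cS$.
\end{definition}

The original definition also gives each agent a protocol. Protocols affect
satisfaction only through $\tau$, so we omit them and let $\tau(s,a)$ be empty
when $a$ is not enabled.

For $s,t\in\cS$ and $1\le i\le n$ we write $s\sim_i t$ if agent $i$ has the same
local state in $s$ and $t$. Both states must be reachable. A \emph{path} is a
finite or infinite sequence $r(0),r(1),\dots$ in $\cS$ in which each step is
labelled by one of the relations $\to,\sim_1,\dots,\sim_n$ and belongs to that
relation. A \emph{run} is an infinite path with all labels $\to$.

\subsection{Model Checking}

\begin{definition}[The Logic FO-CTLK]
Formulas are given by
\[
\varphi ::= e=e' \mid P(\vec e\,) \mid \neg\varphi \mid \varphi\to\varphi
\mid \forall x\,\varphi \mid AX\varphi \mid A\varphi U\varphi
\mid E\varphi U\varphi \mid K_i\varphi \mid \CK\varphi,
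\]
where $e$, $e'$ and the entries of $\vec e$ are variables or constants in $C$,
$P$ is a relation symbol, and $1\le i\le n$.
\end{definition}

Let $\vars(\varphi)$ be the set of variables of $\varphi$, free or bound. No
other variable affects its truth, so we take an \emph{assignment over $U$} to be
a map $\sigma$ from a finite set of variables to $U$. Constants denote
themselves, and $\sigma[x\mapsto u]$ is $\sigma$ with the value of $x$ set
to~$u$.

\begin{definition}[Satisfaction]
Let $s\in\cS$, and let $\sigma$ be defined on the variables of the formula.
Equality and the Boolean connectives have their usual meaning, and
$(\cP,s,\sigma)$ satisfies
\begin{itemize}
\item $P(\vec e\,)$ iff $\sigma(\vec e\,)\in D_s(P)$;
\item $\forall x\,\psi$ iff $(\cP,s,\sigma[x\mapsto u])\models\psi$ for all
  $u\in\adom(s)$;
\item $AX\psi$ iff $(\cP,r(1),\sigma)\models\psi$ for every run $r$ from $s$;
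\item $A\psi U\chi$ (resp.\ $E\psi U\chi$) iff every (resp.\ some) run $r$ from
  $s$ has a position $m$ with $(\cP,r(m),\sigma)\models\chi$ and
  $(\cP,r(j),\sigma)\models\psi$ for all $j<m$;
\item $K_i\psi$ iff $(\cP,t,\sigma)\models\psi$ whenever $s\sim_i t$;
\item $\CK\psi$ iff $(\cP,t,\sigma)\models\psi$ whenever a path of one or more
  steps, labelled from $\sim_1,\dots,\sim_n$, leads from $s$ to $t$.
\end{itemize}
We write $\cP\models\varphi$ if $(\cP,s_0,\sigma)\models\varphi$ for all
$\sigma:\vars(\varphi)\to U$.
\end{definition}

\subsection{Isomorphisms}

We use one notion of isomorphism for all the objects above. Let $z$ be a finite
list of states, actions and assignments. Let $\val(z)$ consist of $C$ and the
values occurring in $z$, that is, in its active domains, in its action
parameters, and in the ranges of its assignments.

\begin{definition}[Isomorphism]
We write $z\iso z'$ if there is an injection $\iota$ on $\val(z)$, equal to the
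identity on $C$, such that replacing each value $u$ in $z$ by $\iota(u)$ yields
$z'$. We call $\iota$ a \emph{witness}.
\end{definition}

This is an equivalence relation, and it survives deleting or reordering
corresponding entries of the two lists. \citet{BLP13} write
$s\oplus t\iso s'\oplus t'$ for $(s,t)\iso(s',t')$, with $\oplus$ understood
agent by agent.

An injection from part of a finite set $A$ into $V$ extends to all of $A$
whenever $|A|\le|V|$. Hence, for every interpretation domain $V$:
\begin{quote}
\textbf{(E)}\quad If $z\iso z'$, the list $z'$ is over $V$, and
$|\val(z,y)|\le|V|$, then $(z,y)\iso(z',y')$ for some $y'$ over $V$.
\end{quote}

\section{Abstractions for FO-CTLK}\label{sec:abs}

We first show that two bounded systems with the same transitions up to renaming
agree on a formula when their domains are large enough. We then check that a
uniform system and its abstraction form such a pair. Throughout,
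$\cP=\tup{\cS,U,s_0,\tau}$ and $\cP'=\tup{\cS',U',s'_0,\tau'}$.

\subsection{Matching Systems}

\begin{definition}[Matching]\label{def:match}
The AC-MAS $\cP$ and $\cP'$ \emph{match} if $s_0=s'_0$, $\adom(s_0)\subseteq C$,
and
\[
  s\to t \text{ in } \cP \quad\text{iff}\quad s'\to t' \text{ in } \cP'
\]
for all $s\in\cS$, $s'\in\cS'$ and all states $t$ over $U$ and $t'$ over $U'$
such that $(s,t)\iso(s',t')$.
\end{definition}

Here $t$ and $t'$ are not assumed to be reachable. Our only lemma concerns
arbitrary sequences of states.

\begin{lemma}\label{lem:copy}
Let $r$ be a finite or infinite sequence of states, each with at most $b$
values, let $\sigma$ be an assignment to at most $k$ variables, and let
$|U'|\ge 2b+|C|+k$. Suppose that $(\sigma,r(0))\iso(\sigma',s')$, with $\sigma'$
and $s'$ over $U'$. Then there is a sequence $r'$ of states over $U'$, of the
same length as $r$ and with $r'(0)=s'$, such that at every position and every
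step, respectively,
\[
  (\sigma,r(j))\iso(\sigma',r'(j))
  \qquad\text{and}\qquad
  (r(j),r(j+1))\iso(r'(j),r'(j+1)).
\]
\end{lemma}

\begin{proof}
Suppose that $(\sigma,r(j))\iso(\sigma',r'(j))$ and that $r(j+1)$ exists. Since
$|\val(\sigma,r(j),r(j+1))|\le 2b+|C|+k$, by (E) we can choose $r'(j+1)$ over
$U'$ with
\[
  (\sigma,r(j),r(j+1))\iso(\sigma',r'(j),r'(j+1)).
\]
Deleting the first entries gives the claim for this step, and deleting the
second entries gives the claim for position $j+1$.
\end{proof}

\noindent\textbf{Example.}
Let $C=\emptyset$ and $b=k=1$, and let a state consist of one unary relation.
For $\sigma(x)=1$ and $U'=\{u,v,w\}$, the sequence
$\{1\},\{2\},\{3\},\{4\},\{5\},\dots$ has the copy
$\{u\},\{v\},\{w\},\{v\},\{w\},\dots$, with $\sigma'(x)=u$. The witness changes
from step to step, but the value of $x$ stays reserved.

\begin{theorem}\label{th:pres}
Let $\cP$ and $\cP'$ be matching $b$-bounded AC-MAS and let $\varphi$ be an
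FO-CTLK formula. If $|U|,|U'|\ge 2b+|C|+|\vars(\varphi)|$, then
\[
  \cP\models\varphi \quad\text{iff}\quad \cP'\models\varphi.
\]
\end{theorem}

\begin{proof}
The hypotheses are symmetric, so (1) and (2) below also hold with the systems
exchanged.

\smallskip
\emph{(1) If $t\in\cS$, $t'$ is over $U'$, and $t\iso t'$, then $t'\in\cS'$.}
Take a path $s_0=t_0\to\dots\to t_m=t$. Apply Lemma~\ref{lem:copy} to the
reversed sequence, with the empty assignment, starting from $t'$. This gives
$t'_0,\dots,t'_m=t'$ with $t'_0\iso s_0$ and
$(t_j,t_{j+1})\iso(t'_j,t'_{j+1})$. As $s_0$ contains only constants,
$t'_0=s_0\in\cS'$. Matching now gives $t'_0\to t'_1$, then $t'_1\to t'_2$, and
so on up to $t'$.

\smallskip
\emph{(2) If $s\in\cS$, $s'\in\cS'$ and $(\sigma,s)\iso(\sigma',s')$, where
$\sigma:\vars(\varphi)\to U$ and $\sigma':\vars(\varphi)\to U'$, then for every
path $r$ from $s$ there is a path $r'$ from $s'$ with the same labels such that
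$(\sigma,r(j))\iso(\sigma',r'(j))$ for all $j$.}
Take $r'$ from Lemma~\ref{lem:copy}. Its states lie in $\cS'$ by (1). A step
$\to$ is preserved by matching. A step $\sim_i$ is preserved because one witness
renames both of its ends, so that equal local states remain equal.

\smallskip
\emph{(3) For all $s,s',\sigma,\sigma'$ as in (2) and every subformula $\psi$ of
$\varphi$, we have $(\cP,s,\sigma)\models\psi$ iff
$(\cP',s',\sigma')\models\psi$.}
We use induction on $\psi$. Let $\iota$ witness $(\sigma,s)\iso(\sigma',s')$.
Atoms are preserved because $\iota$ is injective, fixes $C$, and carries
$\sigma$ to $\sigma'$ and each $D_s(P)$ onto $D_{s'}(P)$. The Boolean cases are
immediate. For $\forall x$, the map $\iota$ is a bijection from $\adom(s)$ to
$\adom(s')$, and
\[
  (\sigma[x\mapsto u],s)\iso(\sigma'[x\mapsto\iota(u)],s')
  \qquad\text{for all } u\in\adom(s),
\]
so the induction hypothesis applies.

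Each of $AX$, $AU$, $EU$, $K_i$ and $\CK$ asks whether every path, or some path,
from the current state with prescribed labels meets a certain condition. That
condition depends only on the positions at which the immediate subformulas hold
under the current assignment. By (2), every such path in either system has a
counterpart in the other. By the induction hypothesis, the immediate subformulas
hold at the same positions of the two paths. This proves~(3).

\smallskip
Finally, by (E), each assignment to $\vars(\varphi)$ over either domain has a
counterpart over the other with $(\sigma,s_0)\iso(\sigma',s_0)$. The theorem
follows from (3).
\end{proof}

\subsection{Finite Abstractions}

We now recall Definitions~4.3 and~4.10 of \citet{BLP13}. Where they extend a
witness for $s\oplus t\iso s'\oplus t'$ to the action parameters, we write
$(s,a,t)\iso(s',a',t')$.

\begin{definition}[Uniformity]\label{def:unif}
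An AC-MAS $\cP$ is \emph{uniform} if $t\in\tau(s,a)$ and
$(s,a,t)\iso(s',a',t')$ imply $t'\in\tau(s',a')$, for all $s,s'\in\cS$ and all
$a,a',t,t'$ over $U$.
\end{definition}

The original definition has a second requirement, on the relations $\sim_i$. We
do not need it.

\begin{definition}[$\oplus$-Abstraction]\label{def:abs}
An AC-MAS $\cP'$ is an \emph{$\oplus$-abstraction} of $\cP$ over $U'$ if
$s'_0=s_0$ and the following holds for all $s'\in\cS'$ and all $a',t'$ over
$U'$: $t'\in\tau'(s',a')$ iff $(s',a',t')\iso(s,a,t)$ for some $s\in\cS$, some
$a$ over $U$ and some $t\in\tau(s,a)$.
\end{definition}

We can now prove the abstraction theorem. The hypothesis $\adom(s_0)\subseteq C$
is a standing assumption of the original statement
\citep[Section~4.2]{BLP13}, and it can always be met by enlarging $C$.

\begin{theorem}\label{th:main}
Let $\cP$ be a $b$-bounded, uniform AC-MAS over an infinite domain $U$, with
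$\adom(s_0)\subseteq C$, and let $\varphi$ be an FO-CTLK formula. If
$U'\supseteq C$ and
$|U'|\ge 2b+|C|+\max\{|\vars(\varphi)|,N_{Ag}\}$, then for every
$\oplus$-abstraction $\cP'$ of $\cP$ over $U'$,
\[
  \cP\models\varphi \quad\text{iff}\quad \cP'\models\varphi.
\]
\end{theorem}

\begin{proof}
Each state in $\cS'$ is $s_0$ or the target of a transition, and so is
isomorphic to a state in $\cS$. Hence $\cP'$ is $b$-bounded, and by
Theorem~\ref{th:pres} it suffices to show that the systems match. Let
$(s,t)\iso(s',t')$ be as in Definition~\ref{def:match}.

Suppose that $t\in\tau(s,a)$. Since $|\val(s,a,t)|\le 2b+|C|+N_{Ag}\le|U'|$, by
(E) there is $a'$ over $U'$ with $(s,a,t)\iso(s',a',t')$. So $s'\to t'$ by
Definition~\ref{def:abs}.

Conversely, suppose that $s'\to t'$. By Definition~\ref{def:abs} there is a
transition $q\in\tau(p,a)$ of $\cP$ with $(p,q)\iso(s',t')\iso(s,t)$. By (E)
there is $a''$ over $U$ with $(p,a,q)\iso(s,a'',t)$. So $s\to t$ by uniformity.
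\end{proof}

The domain $U'$ may be finite or infinite, and it need not be a subset of $U$.
The infinity of $U$ served only for counting, so it is enough that $U$ satisfy
the same lower bound as $U'$.

\begin{corollary}
For every $b$-bounded, uniform AC-MAS $\cP$ over an infinite domain, with
$\adom(s_0)\subseteq C$, and every FO-CTLK formula $\varphi$, there is an AC-MAS
$\cP'$ over a finite domain such that $\cP\models\varphi$ iff
$\cP'\models\varphi$.
\end{corollary}

\begin{proof}
Take a finite $U'$ as in Theorem~\ref{th:main}, and generate $\cS'$ and $\tau'$
from $s_0$ by the rule in Definition~\ref{def:abs}. We need only check
seriality. Each $s'\in\cS'$ is isomorphic to some $s\in\cS$, which has a
transition $t\in\tau(s,a)$. By (E), the triple $(s,a,t)$ is isomorphic to some
$(s',a',t')$ over $U'$, and then $s'\to t'$.
\end{proof}

\section{Model Checking Artifact-Centric Programs}\label{sec:prog}

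Theorem~\ref{th:pres} also yields the abstraction theorem for programs
\citep[Theorem~6.7]{BLP13}, with no detour through uniformity or
$\oplus$-abstractions.

\begin{definition}[AC Program]\label{def:prog}
An \emph{AC program} consists of an initial state $s_0$ and a first-order
precondition and postcondition for each action type, with free variables among
its parameters. Preconditions of agent $i$ use the symbols of $\cD_i$, and
postconditions use all the relation symbols and primed copies of them. We take
$C$ to contain $\adom(s_0)$ and the constants of these formulas. Over a domain
$U$ the program \emph{induces} the system $\cP_U$ with initial state $s_0$ in
which $t\in\tau(s,a)$ iff, with the parameter values given by $a$:
\begin{enumerate}
\item each local state of $s$ satisfies the precondition of its agent's action;
\item all the postconditions hold when each $P$ is read as $D_s(P)$ and each
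  $P'$ as $D_t(P)$;
\item every value in $t$ occurs in $s$ or in one of the instantiated
  postconditions.
\end{enumerate}
Quantifiers range over the active domain of the database concerned.
\end{definition}

As in the original setting, induced systems are assumed to be serial. The
environment counts as an agent in the definitions of both $C$ and $N_{Ag}$.

\begin{theorem}
Suppose that an AC program induces a $b$-bounded AC-MAS $\cP_U$ over an infinite
domain $U$, and let $\varphi$ be an FO-CTLK formula. If $U'\supseteq C$ and
$|U'|\ge 2b+|C|+\max\{|\vars(\varphi)|,N_{Ag}\}$, then
\[
  \cP_U\models\varphi \quad\text{iff}\quad \cP_{U'}\models\varphi.
\]
\end{theorem}

\begin{proof}
Conditions 1--3 do not mention the interpretation domain, and first-order truth
is invariant under isomorphism. So if $(s,a,t)\iso(s',a',t')$, then both triples
meet the conditions or neither does.

A finite sequence of transitions of $\cP_{U'}$ from $s_0$, together with its
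actions, contains finitely many values. It therefore has an isomorphic copy over
$U$, which is a sequence of transitions of $\cP_U$ from $s_0$. Hence $\cP_{U'}$
is $b$-bounded. Now let $(s,t)\iso(s',t')$ be as in Definition~\ref{def:match}.
If either pair is a transition, then with its action and the constants it
involves at most $2b+|C|+N_{Ag}$ values, and (E) supplies an action for the
other pair. The two systems therefore match, and Theorem~\ref{th:pres} applies.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have derived the abstraction theorem for bounded, uniform AC-MAS, with its
original bound, from one lemma on sequences and one induction on formulas.
Uniformity is used once, to turn a transition of the abstraction into a
transition of the concrete system. The same argument covers bounded
artifact-centric programs.

The count relies on (E), and so on the fact that values carry no structure other
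than equality. If witnesses had to preserve a linear order, (E) would fail for
finite domains, since there may be no value between two that are already in use.
It would be useful to know for which systems over such domains an equally direct
argument is available.

\begin{thebibliography}{99}

\bibitem[Belardinelli et~al.(2013)]{BLP13}
Belardinelli, F., Lomuscio, A., \& Patrizi, F. (2013).
Verification of agent-based artifact systems. arXiv:1301.2678.

\bibitem[Belardinelli et~al.(2014)]{BLP14}
Belardinelli, F., Lomuscio, A., \& Patrizi, F. (2014).
Verification of agent-based artifact systems.
\emph{Journal of Artificial Intelligence Research}, 51, 333--376.

\bibitem[Browne et~al.(1988)]{BCG88}
Browne, M.~C., Clarke, E.~M., \& Grumberg, O. (1988).
Characterizing finite Kripke structures in propositional temporal logic.
\emph{Theoretical Computer Science}, 59, 115--131.

\bibitem[Calvanese et~al.(2018)]{CDMP18}
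Calvanese, D., De~Giacomo, G., Montali, M., \& Patrizi, F. (2018).
First-order $\mu$-calculus over generic transition systems and applications to
the situation calculus. \emph{Information and Computation}, 259(3), 328--347.

\bibitem[De~Giacomo et~al.(2016)]{DLP16}
De~Giacomo, G., Lesp\'erance, Y., \& Patrizi, F. (2016).
Bounded situation calculus action theories.
\emph{Artificial Intelligence}, 237, 172--203.

\bibitem[Fagin et~al.(1995)]{FHMV95}
Fagin, R., Halpern, J.~Y., Moses, Y., \& Vardi, M.~Y. (1995).
\emph{Reasoning about Knowledge}. MIT Press.

\bibitem[Immerman(1982)]{Imm82}
Immerman, N. (1982).
Upper and lower bounds for first order expressibility.
\emph{Journal of Computer and System Sciences}, 25(1), 76--98.

\bibitem[Ip and Dill(1996)]{ID96}
Ip, C.~N., \& Dill, D.~L. (1996).
Better verification through symmetry.
\emph{Formal Methods in System Design}, 9, 41--75.

\bibitem[Klin and {\L}e{\l}yk(2019)]{KL19}
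Klin, B., \& {\L}e{\l}yk, M. (2019).
Scalar and vectorial $\mu$-calculus with atoms.
\emph{Logical Methods in Computer Science}, 15(4). arXiv:1803.06752.

\bibitem[Lazi\'c and Nowak(2000)]{LN00}
Lazi\'c, R., \& Nowak, D. (2000).
A unifying approach to data-independence.
Technical Report TR-4-00, Programming Research Group, University of Oxford.

\end{thebibliography}

\end{document}
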